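# The exact price of fair online allocation when data cannot be trusted

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online allocation when protected attributes are hidden and information about them is for sale. Existing guarantees for this problem rest on i.i.d. arrivals and on a correct model of the attributes. We require instead a bound on the true imbalance that holds for every arrival process, including adaptive ones, and we determine exactly what this costs. The result covers any menu of sources that contains an exact audit, however expensive, and any tolerance of order $\sqrt T$. The best utility per user on a population $P$ is the value of an optimization problem about a single user. One algorithm, which does not know $P$, attains this value on every population in which all groups are present. No fair algorithm does better on any of them, even if it was designed for that population. The impossibility comes from a drift of the arrivals that cannot be detected and that amplifies the unobserved part of the imbalance. We also derive explicit price–quality formulas and treat hard fairness thresholds.

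## 1 Introduction

A decision maker meets $T$ users one at a time and decides whom to select, for instance whom to show a job advertisement. She wants the selected cohort to be balanced across protected groups, but she does not see the group of a user. She can buy signals about it, and better signals cost more.

Molina, Gast, Loiseau and Perchet (2023) introduced this problem and gave an efficient algorithm with $O(\sqrt T)$ regret. Their model assumes that users are i.i.d. and that the conditional expectation of the attribute given each signal is known. They learn these expectations in one special case. They leave non-stationary arrivals open, and note that conditional expectations lose their meaning when arrivals are adversarial.

These two assumptions remove the main reason to pay for protected data. Suppose that all users have utility 1, and that each belongs to one of two groups with probability $1/2$. If this model is certain, the decision maker can select everyone and buy nothing, since the imbalance will be of order $\sqrt T$. If the probability is in fact $0.51$, the imbalance is linear in $T$ and she never finds out. Data are needed here because the model may be wrong. The question is then: *how much must be spent, and on which sources, for fairness to hold whatever the arrivals are?*

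**Our contribution.** We answer this question exactly, to first order in $T$. Fairness is required against every adaptive arrival process, and utility is measured on i.i.d. populations. This separates the adversarial and stochastic parts of the problem.

For a tolerance $\beta$ we define a one-user benchmark $\mathrm{OPT}_P(\beta)$. Theorem 3.1 shows that one fair algorithm earns $\mathrm{OPT}_P(\beta)$ per user on every population $P$ in which all groups are present, and that no fair algorithm earns more on any of them. Contexts and signals are arbitrary. We assume no smoothness, and nothing about how the brokers' records relate to the attributes.

The main new tool is an attack (Lemma 3.3). The environment slightly favours the users who reinforce the part of the current imbalance that the decision maker has not inferred. Her observations are asymptotically indistinguishable from those under $P$. Yet, given these observations, the imbalance is asymptotically Gaussian, with at least the variance of an estimator that uses no model at all.

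For quadratic imbalance, the benchmark has a dual form that identifies the source to buy (Proposition 3.4), and mere ignorance of an i.i.d. population already forces the same price (Theorem 4.2). For two groups, we also find the exact price of staying below a threshold at all times with a prescribed probability (Theorem 4.1).

**Related work.** Online allocation with a convex long-term objective and observed attributes is studied by Agrawal and Devanur (2015), Balseiro et al. (2021) and Celli et al. (2022). Molina et al. (2023) is the closest work. Our theorem does not improve their regret rate. It concerns a stronger fairness requirement, whose cost is linear in $T$. In offline classification, guarantees from noisy attributes have been derived from a noise model, a bound on the proxy error, or a labelled subsample (Wang et al., 2020; Celis et al., 2021; Elzayn et al., 2023; Bharti et al., 2025).

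The estimators we use are classical (Horvitz and Thompson, 1952; Robins et al., 1994). So is their optimal variance when exact labels are sampled (Neyman, 1934; Godambe and Joshi, 1965). Chen et al. (2018) and Zrnic and Candès (2024) use them to buy data for estimating a fixed quantity. Ben-Eliezer and Yogev (2020) study sampling against adaptive streams. Armstrong (2022) proves efficiency bounds for adaptive designs. Those bounds are local minimax statements, as they must be, because an estimator can be superefficient at a given law (van der Vaart, 1998, Chapter 8). Our bound holds at each population separately, for a quantity that the algorithm itself steers.

The attack is inspired by the insider of Kyle (1985) and Back (1992), who trades in proportion to the market's error and stays invisible in the order flow. Stealthy attacks also appear in control theory (Bai et al., 2017). We do not know of an earlier use of this idea to prove an efficiency bound.

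## 2 Preliminaries

### 2.1 Model and assumptions

A user has a type $\omega$ in a standard Borel space $\Omega$. The type determines a public context $z$, a utility $u\in[-1,1]$ and an attribute $a\in\mathbb R^d$ with $|a|\le1$. Source $k\in\{0,\dots,K\}$ has price $p_k\in[0,\bar p]$. It returns a signal $c\sim Q_k(\cdot\mid\omega)$ that includes $z$. Contexts and signals also lie in standard Borel spaces.

In round $t$ the decision maker sees $z_t$, buys a source $k_t$, sees $c_t$, and chooses $x_t\in\{0,1\}$. Her net utility and her imbalance are
$$\sum_{t\le T}(u_tx_t-p_{k_t})\qquad\text{and}\qquad S_t=\sum_{j\le t}a_jx_j .$$
For two groups with equal target shares, take $a=\pm1$. For $d+1$ groups with positive target shares, take the one-hot vector minus the vector of shares, rescaled and written in $d$ coordinates.

**Knowns and unknowns.** The kernels $Q_k$ are known, but the law of $\omega$ is not. A broker's record of unknown reliability is a coordinate of $\omega$, which $Q_k$ reads off. A privacy mechanism with published noise is a random kernel.

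Let $\mathcal H_t=(k_j,c_j,x_j)_{j\le t}$. An *algorithm* specifies, for each horizon $T$, the law of $k_t$ given $(\mathcal H_{t-1},z_t)$ and the law of $x_t$ given $(\mathcal H_{t-1},k_t,c_t)$. An algorithm with private memory takes this form after conditioning on the history.

An *environment* draws $\omega_t$ from a law that may depend on $T$, on $\mathcal H_{t-1}$, on earlier types and on its own randomness. A *population* $P$ is the environment with i.i.d. types of law $P$. We write $\mathrm{ALG}_T(P)$ for the expected net utility on it.

**Fairness requirement.** Let $R:\mathbb R^d\to[0,\infty)$ be convex, even, of polynomial growth, and zero exactly at the origin. Norms and their squares are examples. For $\beta>0$, an algorithm is **$\beta$-fair** if
$$\mathbb E\,R(S_T/\sqrt T)\le\beta\qquad\text{for every }T\text{ and every environment.}\tag{1}$$
The scale $\sqrt T$ is the one at which a statistical test starts to detect disparity.

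**Mathematical assumptions.** Source $0$ is an *audit*: it returns $c=\omega$. Its price may be arbitrarily large. If realized utilities are never observed, $u$ stands for their known conditional expectation given the audit.

Utility guarantees concern *diverse* populations, those with
$$\gamma_P:=\min_{|\lambda|=1}\mathbb E_P\langle\lambda,a\rangle_+>0.$$
For the group encodings above, this says that every group has positive probability.

Throughout, $Z$ is an independent standard Gaussian vector and $\preceq$ is the positive semidefinite order. We set $G(\Sigma)=\mathbb E R(\Sigma^{1/2}Z)$, which is continuous and nondecreasing in $\Sigma$.

### 2.2 Benchmark

A *policy* $y$ treats one user: it gives the law of $k$ given $z$, and the law of $x$ given $(k,c)$. A *rule* $r$ is a policy together with an estimate of the user's contribution to the imbalance. Formally, it consists of measurable maps $k(z,\zeta)$, $x(k,c,\zeta)$ and $h(k,c,\zeta)\in\mathbb R^d$, where $\zeta$ is an independent uniform seed and $\|r\|:=\sup|h|<\infty$.

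The error of a rule is $e=xa-h$. Its bias and second moment,
$$b_r(\omega)=\mathbb E[e\mid\omega],\qquad\Gamma_r(\omega)=\mathbb E[ee^\top\mid\omega],$$
can be computed without knowing $P$. The rule is *unbiased* if $b_r(\omega)=0$ for all $\omega\in\Omega$. Define
$$U_P(r)=\mathbb E_P[ux-p_k],\qquad m_P(r)=\mathbb E_P[xa],\qquad\Sigma_P(r)=\mathbb E_P\Gamma_r(\omega).$$
The first two depend only on the policy, and all three are linear under mixing of rules. The rule is *balanced* if $m_P(r)=0$. Our benchmark is
$$\mathrm{OPT}_P(\beta)=\sup\Big\{\sum_iw_iU_P(r_i)\ :\ \sum_iw_i\,G(\Sigma_P(r_i))\le\beta\Big\},\tag{2}$$
where the supremum is over finite lotteries $(w_i)$ on balanced unbiased rules $r_i$. The lottery is drawn once for the whole horizon. It is needed because $G$ may fail to be convex.

The null rule $x=h=0$ is always feasible. Hence $\mathrm{OPT}_P$ is finite, concave and nondecreasing on $[0,\infty)$. By Lemma A.1, its limit as $\beta\to\infty$ is the best utility of any policy with $\mathbb E_P[xa]=0$. This is the first-order value of exact parity when $P$ is known and trusted, so distrust has a first-order cost only at tolerances of order $\sqrt T$ or below.

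## 3 Algorithm and Optimality Bounds

### 3.1 Overview of the algorithm

**Planning part.** The algorithm audits a short initial sample and solves an empirical version of (2). It uses a fixed countable family $\mathcal R$ of unbiased rules that is dense for every population (Lemma A.3).

**Balancing part.** It keeps a running estimate $H$ of the imbalance. Because its rule is unbiased, $S-H$ is a martingale in every environment. A small fraction of users are audited and used to push $H$ towards zero.

**Monitoring part.** The same audits estimate the accumulated variance of $S-H$. The algorithm stops selecting if this estimate or $H$ grows too large. Stopping gives fairness in all environments, and it rarely happens on a population.

### 3.2 Algorithm and implementation

Set $\ell=\log T$, $v=T^{4/5}$ and $\delta=v/T$. A *plan* is a pair $(r,\varepsilon)$ with $r\in\mathcal R$ and rational $\varepsilon\in(0,1)$. Fix an enumeration of the plans. Let $\Pi_T$ contain those among the first $\lfloor\ell\rfloor$ that satisfy $\|r\|\le\ell$ and $\varepsilon\ge1/\ell$. Every plan lies in $\Pi_T$ for large $T$.

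> **Algorithm 1: Online Fair Allocation with Audits**
>
> 1. Audit and reject the first $\lceil\sqrt T\rceil$ users. Let $\hat P$ be their empirical law.
> 2. Call $(r,\varepsilon)\in\Pi_T$ *admissible* if $|m_{\hat P}(r)|+1/\ell\le\varepsilon\gamma_{\hat P}$. Over lotteries on admissible plans, maximize $\mathbb E[U_{\hat P}(r)-(2+\bar p)\varepsilon]$ subject to
> $$\mathbb E\,G(\Sigma_{\hat P}(r)+4\delta I)\le\beta-1/\ell.$$
> Draw $(r,\varepsilon)$ from an optimal lottery. Set $\hat\Sigma=\Sigma_{\hat P}(r)$, $H=0$ and $F=0$.
> 3. For each remaining user, as long as $|H|\le T^{1/4}$ and $F\preceq T\hat\Sigma+2vI$:
>    - with probability $1-\varepsilon$, play $r$ and add $h$ to $H$;
>    - with probability $\varepsilon$, audit, choose $x=\mathbf 1\{\langle H,a\rangle<0\}$, add $xa$ to $H$, and add $\Gamma_r(\omega)/\varepsilon$ to $F$.
> 4. Once either condition fails, reject all remaining users.

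If the linear program in step 2 is infeasible, or if $T$ is below a constant $T_0(d,R)$, the algorithm rejects everyone.

### 3.3 Optimality bound

**Theorem 3.1.** *Let $\beta>0$.*

*(i) Algorithm 1 is $\beta$-fair. For every diverse $P$,*
$$\liminf_{T\to\infty}\mathrm{ALG}_T(P)/T\ \ge\ \mathrm{OPT}_P(\beta).$$
*The same bound holds for $\mathrm{ALG}_T(P_T)$ whenever $P_T\to P$ in total variation.*

*(ii) For every $\beta$-fair algorithm and every diverse $P$,*
$$\limsup_{T\to\infty}\mathrm{ALG}_T(P)/T\ \le\ \mathrm{OPT}_P(\beta).$$

The algorithm in (ii) may depend on $P$. Thus, once fairness has to hold unconditionally, knowing the conditional expectations, or even the whole law, is worth only $o(T)$.

### 3.4 Sketch of proof

For (i), we show that in every environment $S_T$ becomes nearly $\mathcal N(0,T\hat\Sigma+4vI)$ after adding conditionally centred noise. Jensen's inequality then gives (1).

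For (ii), the difficulty is that a fair algorithm need not compute any estimator. We have to extract an unbiased rule from its behaviour, and then make the variance of that rule appear in its imbalance. Two lemmas do this.

For a policy $y$ run under $P$, write $O=(k,c,x)$. For bounded $s:\Omega\to\mathbb R^d$, let
$$W(y,s)=\mathbb E\operatorname{Cov}(xa+s\mid O)-\mathbb E\,ss^\top .$$

**Lemma 3.2.** *Fix $P$, a policy $y$ and an integer $J\ge2$. There are a function $s$ with $\mathbb E_Ps=0$ and $|s|\le2^{J+1}-2$, and an unbiased rule $r$ with $\|r\|\le J2^{J+1}$, such that*
$$\Sigma_P(r)\preceq W(y,s),\qquad m_P(r)=(1-1/J)\,m_P(y),\qquad U_P(r)\ge U_P(y)-(1+\bar p)/J .$$

*Sketch of proof.* We invert the information operator of $y$ by a truncated Neumann series. The remaining bias is removed by auditing with probability $1/J$. See Appendix A.3.

**Lemma 3.3.** *Fix $P$, $J\ge2$, a horizon $T$ and any algorithm. There are an environment, a random vector $X_0$ with $\mathbb E|X_0|^2=2dT^{4/5}$, and functions $\mu,V,\bar r$ of $\mathcal H_T$ with the following properties, where $C$ depends only on $d$ and $J$.*

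*(a) $\bar r$ is an unbiased rule, and $T\Sigma_P(\bar r)\preceq V\preceq CTI$.*

*(b) The law of $(\mathcal H_T,\,S_T+X_0)$ in this environment is within $CT^{-1/5}$, in total variation, of the law of $(\mathcal H_T,\,\mu+V^{1/2}Z)$ under $P$.*

*(c) Under $P$, we have $\mathrm{ALG}_T(P)/T\le\mathbb E\,U_P(\bar r)+(1+\bar p)/J$. Moreover, both $S_T$ and $\mu$ are within $C\sqrt T$ of $Tm_P(\bar r)/(1-1/J)$ in $L^2$.*

*Sketch of proof.* Suppose that the imbalance $X$ is $\mathcal N(\mu,V)$ given the history. The environment draws the next type from $(1+\langle V^{-1}(X-\mu),s\rangle)P$. This tilt has conditional mean zero, so the next observation has the same law as under $P$. The tilt spreads $X$ out, and it also leaks information about $X$. A second-order expansion shows that the posterior stays nearly Gaussian and that its covariance grows on average by $W(y,s)$. See Appendix A.4.

The full proof of Theorem 3.1 is in Appendix B.

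### 3.5 Which source to buy

In this subsection $R=|\cdot|^2$, so fairness means $\mathbb E|S_T|^2\le\beta T$. Write $\operatorname{Var}$ for the trace of the covariance, and $c_k$ for the signal of source $k$. For $\lambda\in\mathbb R^d$, $\Lambda>0$ and bounded $s$, define
$$\varphi(c_k,k)=\max_{x\in\{0,1\}}\Big\{x\,\mathbb E[u-\langle\lambda,a\rangle\mid c_k]-\Lambda\operatorname{Var}(xa+s\mid c_k)\Big\}-p_k,$$
$$\mathcal D(\lambda,\Lambda,s)=\mathbb E\max_k\mathbb E[\varphi(c_k,k)\mid z]+\Lambda(\beta+\mathbb E|s|^2).$$

**Proposition 3.4.** *For $R=|\cdot|^2$ and every $P$, we have $\mathrm{OPT}_P(\beta)=\inf_{\lambda,\Lambda,s}\mathcal D(\lambda,\Lambda,s)$.*

At $\Lambda=0$, $\varphi$ is the virtual reward of Molina et al. (2023). The new term charges each source for the variance it leaves unexplained. We give two examples, derived in Appendix C.

**Privacy levels.** Let $\omega=a=\pm1$ be uniform, with $u=1$ and no context. Source $k$ reports $a$ with probability $(1+\rho_k)/2$ and $-a$ otherwise, and a source with $\rho_k=0$ is free. Let $\check p$ be the lower convex envelope of the points $(\rho_k^2,p_k)$, and assume its slope is at most 1. Then
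$$\mathrm{OPT}_P(\beta)=1-\check p\Big(\frac1{1+\beta}\Big).\tag{3}$$
The decision maker should buy the cheapest mixture of sources with mean squared correlation $1/(1+\beta)$. If she could trust $P$, she would buy nothing for $\beta\ge1$.

**A free proxy and an audit.** Let $d=1$ and $u=u(z)$. Suppose the only options are to use $z$ for free or to audit at price $p$. For given multipliers $\lambda$ and $\Lambda$, it is optimal at each context either to reject without buying, or to select all unaudited users and audit with probability
$$q(z)=\min\Bigg\{1,\sqrt{\frac{\Lambda\operatorname{Var}(a\mid z)}{p-\mathbb E[(\lambda a-u)_+\mid z]}}\Bigg\}.\tag{4}$$
Here $q=1$ if the denominator is not positive. This is Neyman's square-root rule, with the price reduced by the value of the audit for the current decision.

## 4 Extensions

### 4.1 Hard fairness thresholds

A regulator may prefer a threshold that should never be crossed. Let $d=1$, $\tau>0$ and $\alpha\in(0,1)$. An algorithm is *compliant* if
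$$\limsup_{T\to\infty}\ \sup_{\text{environments}}\ \Pr\Big(\max_{t\le T}|S_t|>\tau\sqrt T\Big)\le\alpha .$$
For a Brownian motion $B$, let $G_\tau(\Sigma)=\Pr(\max_{t\le\Sigma}|B_t|>\tau)$. Give an unbiased rule $r$ the cost $G_\tau(\Sigma_P(r))$ if it is balanced, and the cost 1 otherwise. Let $\mathrm{OPT}^\tau_P(\alpha)$ be the supremum of $\mathbb E\,U_P(r)$ over finite lotteries on unbiased rules with expected cost at most $\alpha$.

**Theorem 4.1.** *One compliant algorithm satisfies $\mathrm{ALG}_T(P)/T\to\mathrm{OPT}^\tau_P(\alpha)$ for every diverse $P$. Every compliant algorithm satisfies $\limsup\mathrm{ALG}_T(P)/T\le\mathrm{OPT}^\tau_P(\alpha)$ for every diverse $P$.*

The proof is in Appendix D.

### 4.2 Unknown i.i.d. populations

One might suspect that the price in Theorem 3.1 is due to an overly strong adversary. For quadratic imbalance, it is already forced by i.i.d. arrivals of unknown law.

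**Theorem 4.2.** *Let $R=|\cdot|^2$, and suppose that an algorithm satisfies (1) on all populations. For every $P$ and $\eta>0$, there are populations $P_T\to P$ in total variation such that*
$$\limsup_{T\to\infty}\mathrm{ALG}_T(P_T)/T\le\mathrm{OPT}_P(\beta)+\eta .$$

The proof is in Appendix E. For diverse $P$, Algorithm 1 attains $\mathrm{OPT}_P(\beta)$ along every such sequence. In the local minimax sense, protection against adaptive arrivals therefore costs nothing beyond protection against an unknown population.

## 5 Conclusion

When fairness must hold for all arrivals, the trade-off between the price and the quality of data is given exactly by (2). The relevant measure of quality is the variance of an estimate that is unbiased for every type of user.

The result has three limitations. It assumes that an exact audit can be bought. It is first-order in $T$ and gives no rate of convergence. Finally, Algorithm 1 enumerates rules, so it shows what is achievable but is not a practical method. Menus that only partly identify the attributes, and efficient algorithms based on Proposition 3.4, remain open.

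---

## A Technical Lemmas

We drop the subscript $P$ when it is clear. Unless stated otherwise, $C$ denotes constants that depend only on $d$.

### A.1 Preliminary lemmas

**Lemma A.1 (removing bias).** *For every rule $r$ and $\varepsilon\in(0,1)$ there is an unbiased rule $r^\varepsilon$ with $\|r^\varepsilon\|\le(1+\|r\|)/\varepsilon$ such that, for every $P$,*
$$m(r^\varepsilon)=(1-\varepsilon)m(r),\qquad|U(r^\varepsilon)-U(r)|\le(1+\bar p)\varepsilon,$$
$$\Sigma(r^\varepsilon)=(1-\varepsilon)\Sigma(r)+\frac{(1-\varepsilon)^2}{\varepsilon}\,\mathbb E\,b_rb_r^\top .$$

*Proof.* With probability $1-\varepsilon$, play $r$. Otherwise audit, reject, and set $h=(1-\varepsilon)b_r(\omega)/\varepsilon$. The bias is $(1-\varepsilon)b_r-(1-\varepsilon)b_r=0$. The other claims follow by conditioning on the branch. ∎

**Lemma A.2 (balancing).** *If $P$ is diverse and $r$ is unbiased, there is a balanced unbiased rule $r^\circ$ with $\Sigma(r^\circ)\preceq\Sigma(r)$ and $U(r^\circ)\ge U(r)-(2+\bar p)|m(r)|/\gamma_P$.*

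*Proof.* Assume $m=m(r)\ne0$. The set $\{\mathbb E[\xi(\omega)a]:0\le\xi\le1\}$ is convex and compact, with support function $\lambda\mapsto\mathbb E\langle\lambda,a\rangle_+$. It therefore contains the centred ball of radius $\gamma_P$. Choose $\xi$ with $\mathbb E[\xi a]=-\gamma_Pm/|m|$.

The rule that audits, selects with probability $\xi(\omega)$ and sets $h=xa$ has zero error. Mix it into $r$ with weight $|m|/(\gamma_P+|m|)$. ∎

**Lemma A.3 (a universal family).** *There is a countable family $\mathcal R$ of unbiased rules such that, for every $P$ and every unbiased $r$, the triple $(U,m,\Sigma)(r)$ is a limit of triples of rules in $\mathcal R$.*

*Proof.* Fix countable algebras that generate the $\sigma$-fields of the spaces of $(z,\zeta)$ and of $(k,c,\zeta)$. Call a rule simple if its three maps take finitely many rational values, each on a set of the relevant algebra. Let $\mathcal R$ consist of the rules $r^\varepsilon$ with $r$ simple and $\varepsilon$ rational.

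Given $P$ and an unbiased $r$, choose uniformly bounded simple rules $r_i$ whose maps converge in probability to those of $r$, under the laws of $(z,\zeta)$ and $(k,c,\zeta)$ induced by $r$. Run all rules on the same type, seed and signals. Their errors converge in $L^2$ to that of $r$. Hence $(U,m,\Sigma)(r_i)\to(U,m,\Sigma)(r)$ and $\mathbb E|b_{r_i}|^2\to0$.

Take rational $\varepsilon_i\to0$ with $\mathbb E|b_{r_i}|^2/\varepsilon_i\to0$, and apply Lemma A.1. ∎

### A.2 One Gaussian step

Both parts of Theorem 3.1 use the following Lindeberg-type expansion. Let $n_{\mu,V}$ be the density of $\mathcal N(\mu,V)$. For $n=n_{\mu,V}$, define
$$\mathcal E(w,B)=n-\langle w,\nabla n\rangle+\tfrac12\operatorname{tr}(B\nabla^2n).$$
This expression is affine in $(w,B)$.

**Lemma A.4.** *Let $V\succeq vI$ and $M^2\le v/2$. Let $|w|,|s|\le M$, and let $B$ be symmetric with $\|B\|\le M^2$. Then*
$$\big\|n_{\mu+w,V+B}-\mathcal E(w,\,B+ww^\top)\big\|_1\le CM^3v^{-3/2},\tag{5}$$
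$$\big\|(n-\langle s,\nabla n\rangle)(\cdot-w)-\mathcal E\big(w+s,\,(w+s)(w+s)^\top-ss^\top\big)\big\|_1\le CM^3v^{-3/2}.\tag{6}$$

*Proof.* For $j\le6$, the partial derivatives of order $j$ of a Gaussian density with covariance at least $(v/2)I$ have $L^1$ norm at most $Cv^{-j/2}$.

For $t\in[0,1]$ put $f_t=n_{\mu+tw,V+t^2B}$. Then $\partial_tf_t=(D_1+tD_2)f_t$, where $D_1=-\langle w,\nabla\rangle$ and $D_2=\operatorname{tr}(B\nabla^2)$. At $t=0$, the first two derivatives are $D_1n$ and $(D_1^2+D_2)n$. The third derivative is
$$\big[(D_1+tD_2)^3+3D_2(D_1+tD_2)\big]f_t,$$
whose $L^1$ norm is at most $CM^3v^{-3/2}$. Taylor's formula gives (5).

For (6), expand $n(\cdot-w)$ to second order and $\langle s,\nabla n\rangle(\cdot-w)$ to first order. Both remainders involve only third derivatives of $n$. ∎

### A.3 The least favourable direction — proof of Lemma 3.2

The posterior of $\omega$ given $O$ is $P(\cdot\mid k,c)$ for every policy, because $k$ depends on $\omega$ only through $z$, and $x$ only through $(k,c)$. Fix a version of this posterior. The functions below are then defined at every $\omega$, and they depend measurably on any parameter of the policy.

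Define the information operator
$$\mathcal If=\mathbb E\big[\mathbb E[f(\omega)\mid O]\,\big|\,\omega\big].$$
It is self-adjoint on $L^2(P)$ with spectrum in $[0,1]$. It preserves means and does not increase the supremum norm. Write $[f,f']=\mathbb E ff'^\top$. Let
$$e_0=xa-\mathbb E[xa\mid O],\qquad g=\mathbb E[e_0\mid\omega],\qquad s=\sum_{j=0}^{J-1}(1-\mathcal I)^jg .$$
Since $\mathbb Eg=0$ and $|g|\le2$, we have $\mathbb Es=0$ and $|s|\le2^{J+1}-2$.

Let $r_0$ be the policy $y$ with the estimate $h=\mathbb E[xa+s\mid O]$. Its error is $e_0-\mathbb E[s\mid O]$. Therefore
$$b:=b_{r_0}=g-\mathcal Is=(1-\mathcal I)^Jg,\qquad\Sigma(r_0)=[e_0,e_0]+[s,\mathcal Is].$$
Expanding the conditional covariance in the definition of $W$ gives
$$W(y,s)=[e_0,e_0]+[g,s]+[s,g]-[s,\mathcal Is].\tag{7}$$
This identity holds for every bounded $s$. For our choice of $s$, it reads
$$W(y,s)=\Sigma(r_0)+[b,s]+[s,b].$$
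The powers of $1-\mathcal I$ decrease in the operator order, so
$$[b,s]=[s,b]=\sum_{j=0}^{J-1}[g,(1-\mathcal I)^{J+j}g]\ \succeq\ J\,[g,(1-\mathcal I)^{2J}g]=J\,[b,b].$$
Take $r=r_0^{1/J}$ from Lemma A.1. Then $\Sigma(r)\preceq\Sigma(r_0)+J[b,b]\preceq W(y,s)$. The other claims are those of Lemma A.1. ∎

### A.4 The undetectable drift — proof of Lemma 3.3

Here $C$ may depend on $d$ and $J$. Put $M=2^{J+1}$ and $v=T^{4/5}$. In proving (b) we may assume $M^2\le v/2$, since otherwise (b) holds by enlarging $C$.

**Construction.** Given $\mathcal H_{t-1}$, the algorithm uses some policy $y_t$ in round $t$. Let $s_t$ and $r_t$ be given by Lemma 3.2 for $y_t$. Let $\bar r$ be the uniform mixture of $r_1,\dots,r_T$.

Write $O_t=(k_t,c_t,x_t)$. Starting from $\mu_0=0$ and $V_0=2vI$, define the following functions of the history:
$$\mu_t=\mu_{t-1}+\mathbb E_P[xa+s_t\mid O_t],$$
$$V_t=V_{t-1}+\operatorname{Cov}_P(xa+s_t\mid O_t)-\mathbb E_P[s_ts_t^\top\mid O_t].$$
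The increments have norms at most $M$ and $M^2$ respectively.

The environment privately draws $X_0\sim\mathcal N(0,V_0)$ and tracks $X_t=X_0+S_t$. In round $t$ it computes
$$\theta_t=V_{t-1}^{-1}(X_{t-1}-\mu_{t-1}).$$
If $V_{t-1}\succeq vI$ and $|\theta_t|\le1/M$, it draws $\omega_t$ from the probability law $(1+\langle\theta_t,s_t\rangle)P$. Otherwise it draws $\omega_t$ from $P$. The pair $(\mathcal H_t,X_t)$ is a Markov chain.

**One round.** Fix a history with $V_{t-1}\succeq vI$, and suppose that $X_{t-1}$ has density $n=n_{\mu_{t-1},V_{t-1}}$. Note that $\theta_tn=-\nabla n$. Hence the density of $(\omega_t,X_{t-1})$ with respect to $P\otimes\mathrm{Leb}$ is $n-\langle s_t(\omega),\nabla n\rangle$, up to an $L^1$ error of at most
$$M\,\mathbb E\big[|\theta_t|\mathbf 1\{|\theta_t|>1/M\}\big]\le M^3\,\mathbb E|\theta_t|^3\le Cv^{-3/2}.$$

Given $\omega_t$, the observation $O_t$ is drawn as under $P$, independently of $X_{t-1}$. Markov kernels contract the $L^1$ norm of signed measures. So, up to the same error, the density of $(O_t,X_t)$ with respect to (the law of $O_t$ under $P$) $\otimes\,\mathrm{Leb}$ is
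$$\mathbb E_P\big[(n-\langle s_t,\nabla n\rangle)(\cdot-xa)\,\big|\,O_t\big].$$
By (6) and the affinity of $\mathcal E$, this is within $Cv^{-3/2}$ of $\mathcal E(w,B+ww^\top)$, where $w=\mu_t-\mu_{t-1}$ and $B=V_t-V_{t-1}$. By (5), it is within $Cv^{-3/2}$ of $n_{\mu_t,V_t}$.

**Growth of the variance.** Under $P$, the process $V_t-V_0-\sum_{j\le t}W(y_j,s_j)$ is a martingale with bounded increments. By Doob's inequality its norm stays below $v$, except with probability $CT/v^2$. Outside this exceptional event, Lemma 3.2 gives
$$V_t\ \succeq\ vI+\sum_{j\le t}\Sigma(r_j)\qquad\text{for all }t\le T.\tag{8}$$
Set $\mu=\mu_T$. Set $V=V_T$ if (8) holds, and $V=T\Sigma(\bar r)$ otherwise. This proves (a).

**Summing the errors.** Let $E_t=\{V_j\succeq vI\text{ for all }j\le t\}$. Define a sub-probability measure $\nu_t$ as follows. The history has its law under $P$, restricted to $E_t$, and $X_t$ is conditionally $\mathcal N(\mu_t,V_t)$.

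By the one-round estimate, one step of the chain sends $\nu_{t-1}$ to within $Cv^{-3/2}+\Pr_P(E_{t-1}\setminus E_t)$ of $\nu_t$. The chain starts at $\nu_0$, and later steps do not enlarge errors. Including the failure of (8), the total error is at most
$$CTv^{-3/2}+CTv^{-2}\le CT^{-1/5}.$$
This proves (b).

**Behaviour under $P$.** We have $\mathrm{ALG}_T(P)=\mathbb E\sum_tU(y_t)$. The increments of $S_t$ and of $\mu_t$ are bounded, and both have conditional mean $m(y_t)$. Finally, $\sum_tm(y_t)=Tm(\bar r)/(1-1/J)$. Together with Lemma 3.2, these facts give (c). ∎

## B Proof of the Main Theorem 3.1

**Fairness of Algorithm 1.** Fix any environment, and condition on steps 1 and 2. All estimates in this part are uniform and hold for $T\ge T_0(d,R)$. Put $M=\ell+1$.

Let $\chi_t$ indicate that round $t$ is played in step 3, and let $D_t=S_t-H_t$. Condition on the whole past and on $\omega_t$. Since $r$ is unbiased, the increment of $D_t$ is centred, is bounded by $M$, and has covariance $\chi_t(1-\varepsilon)\Gamma_r(\omega_t)$. Define the decreasing matrices and events
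$$A_t=T\hat\Sigma+4vI-(1-\varepsilon)\sum_{j\le t}\chi_j\Gamma_r(\omega_j),\qquad E_t=\{A_t\succeq vI\}.$$

The stopping condition ensures $F_T\preceq T\hat\Sigma+(2v+M^3)I$. Also, $F_t-\sum_{j\le t}\chi_j\Gamma_r(\omega_j)$ is a martingale with increments of norm at most $M^3\le v/2$. Hence $E_T$ holds whenever this martingale ends with norm at most $v/2$, and
$$\Pr(E_T^c)\le CTM^6/v^2 .$$

On $E_{t-1}$, apply (5) with $w=D_t-D_{t-1}$ and $B=A_t-A_{t-1}$. Both $w$ and $B+ww^\top$ have conditional mean zero. So the conditional mean of $n_{D_t,A_t}$ is within $CM^3v^{-3/2}$ of $n_{D_{t-1},A_{t-1}}$ in $L^1$. Summing over $t$,
$$\big\|\mathbb E[\mathbf 1_{E_T}\,n_{D_T,A_T}]-n_{0,A_0}\big\|_1\le CTM^3v^{-3/2}+\Pr(E_T^c).$$
Since $|H_T|\le2T^{1/4}$, replacing $D_T$ by $S_T$ adds an error of at most $CT^{1/4}v^{-1/2}=CT^{-3/20}$.

Let $Y=S_T+A_T^{1/2}Z$ on $E_T$, and $Y=S_T$ otherwise. We have shown that the law of $Y$ is within $T^{-1/7}$ of $\mathcal N(0,A_0)$ in total variation. Jensen's inequality, followed by a maximal coupling and Cauchy–Schwarz, gives
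$$\mathbb ER(S_T/\sqrt T)\le\mathbb ER(Y/\sqrt T)\le G(\hat\Sigma+4\delta I)+T^{-1/14}\big(\mathbb ER(Y/\sqrt T)^2\big)^{1/2}.$$
By Azuma's inequality for $D_T$, the bound $\|A_0\|\le T(M^2+4)$, and the polynomial growth of $R$, the last expectation is bounded by a polynomial in $\ell$. The error term is thus at most $1/\ell$. Averaging over the lottery and using the constraint of step 2 yields (1).

**Utility of Algorithm 1.** Let the types be i.i.d. with law $P_T\to P$, and fix $\eta>0$. Take a nearly optimal lottery in (2) and mix it with the null rule. This gives a lottery with value at least $\mathrm{OPT}_P(\beta)-\eta$ that satisfies the constraint strictly.

Fix a rational $\varepsilon_0\in(0,\min\{\eta,1\})$. By Lemma A.3, we can replace each rule of this lottery by a rule of $\mathcal R$ with $|m_P|<\varepsilon_0\gamma_P/2$, while keeping the constraint strict and losing at most $\eta$. Pair each of these rules with $\varepsilon_0$.

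With probability $1-o(1)$, the values of $U$, $m$ and $\Sigma$ under $\hat P$ and under $P_T$ differ by at most $\delta$ for all plans in $\Pi_T$, and so do the values of $\gamma$. This follows from Hoeffding's inequality, since $\sqrt T\delta^2=T^{1/10}$ and the summands are polylogarithmic. For $\gamma$, use a $\delta/4$-net of the sphere.

On this event and for large $T$, the lottery above is feasible in step 2. So the plan that is drawn satisfies
$$\mathbb E[U_{P_T}(r)-(2+\bar p)\varepsilon]\ge\mathrm{OPT}_P(\beta)-(4+\bar p)\eta-o(1).$$
Each round of step 3 has expected utility at least $U_{P_T}(r)-(2+\bar p)\varepsilon$. It remains to show that step 3 stops with probability $o(1)$, uniformly over admissible plans. For this, consider the process run without stopping.

The matrix $F_t$ increases with $t$. Its final mean is at most $T\hat\Sigma+vI$, and its fluctuations are $O(M^3\sqrt T)=o(v)$. So the condition on $F$ fails with probability $o(1)$.

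The increment $\Delta$ of $H$ satisfies $|\Delta|\le\ell$. For $H\ne0$, unbiasedness and admissibility give
$$\mathbb E\langle H/|H|,\Delta\rangle\le|m_{P_T}(r)|-\varepsilon\gamma_{P_T}\le-1/\ell+2\delta\le-1/(2\ell).$$
We now use a drift argument in the style of Hajek (1982). We have
$$|H+\Delta|-|H|\le\langle H/|H|,\Delta\rangle+\ell^2/(2|H|).$$
Put $\kappa=1/(4\ell^3)$. If $|H|\ge2\ell^3$, then
$$\mathbb E\,e^{\kappa(|H+\Delta|-|H|)}\le1-\kappa/(4\ell)+\kappa^2\ell^2=1 .$$
Otherwise $e^{\kappa|H+\Delta|}\le3$. Hence $\mathbb Ee^{\kappa|H_t|}\le1+3t$, and
$$\Pr\big(\max_t|H_t|>T^{1/4}\big)\le4T^2e^{-\kappa T^{1/4}}\to0 .$$
Letting $\eta\to0$ proves (i).

**Upper bound for every fair algorithm.** Fix $J$ and apply Lemma 3.3. For $N>0$, the function $R_N=\min\{R,N\}$ is bounded and uniformly continuous, and its sublevel sets are symmetric and convex. Since $X_0/\sqrt T\to0$ in probability, fairness in the environment of the lemma and property (b) give
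$$\mathbb E_PR_N\big((\mu+V^{1/2}Z)/\sqrt T\big)\le\beta+o(1).$$

Anderson's inequality (Anderson, 1955) states that
$$\Pr(\mu+V^{1/2}Z\in\mathcal K)\le\Pr(\Sigma^{1/2}Z\in\mathcal K)$$
whenever $\mathcal K$ is symmetric and convex and $V\succeq\Sigma$. Applying it conditionally on the history, with (a), we obtain
$$\mathbb E_PR_N(\Sigma(\bar r)^{1/2}Z)\le\beta+o(1).$$
The matrices $\Sigma(\bar r)$ lie in a compact set that does not depend on $T$. On this set, $\mathbb ER_N(\Sigma^{1/2}Z)$ increases to $G(\Sigma)$ uniformly, by Dini's theorem. Therefore
$$\limsup_{T\to\infty}\mathbb E_P\,G(\Sigma(\bar r))\le\beta .\tag{9}$$

Next, $R$ grows at least linearly outside the unit ball. Fairness under $P$ itself thus gives $\mathbb E_P|S_T|=O(\sqrt T)$. By (c), $\mathbb E_P|m(\bar r)|\to0$.

Let $\Lambda\ge0$ be a supergradient of the concave function $\mathrm{OPT}_P$ at $\beta$. Every balanced unbiased rule $r$ satisfies $U(r)\le\mathrm{OPT}_P(G(\Sigma(r)))$. By Lemma A.2, for every history,
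$$U(\bar r)\le\mathrm{OPT}_P(\beta)+\Lambda\big(G(\Sigma(\bar r))-\beta\big)+(2+\bar p)|m(\bar r)|/\gamma_P .$$
Taking expectations and using (9) and (c),
$$\limsup_{T\to\infty}\mathrm{ALG}_T(P)/T\le\mathrm{OPT}_P(\beta)+(1+\bar p)/J .$$
Letting $J\to\infty$ proves (ii). ∎

## C Dual Formula — proof of Proposition 3.4

Represent a policy by the probabilities $y_{k,x}(c_k)\ge0$ of buying $k$ and deciding $x$. They satisfy $y_{k,0}+y_{k,1}=\pi_k(z)$ with $\sum_k\pi_k=1$. These tuples form a convex weak\* compact subset of a product of $L^\infty$ spaces. Put
$$w(y,s)=\operatorname{tr}W(y,s)=\sum_{k,x}\mathbb E\big[y_{k,x}(c_k)\operatorname{Var}(xa+s\mid c_k)\big]-\mathbb E|s|^2 .$$
The maps $U$, $m$ and $w(\cdot,s)$ are affine and weak\* continuous. By (7), $w(y,\cdot)$ is concave.

We first show that
$$\mathrm{OPT}_P(\beta)=\max\Big\{U(y):\ m(y)=0,\ \sup_sw(y,s)\le\beta\Big\}.\tag{10}$$
Here $G$ is the trace, so a lottery can be replaced by the corresponding mixture of rules. If $r$ is unbiased with policy $y$, then
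$$w(y,s)=\mathbb E\operatorname{Var}(e+s\mid k,c,\zeta)-\mathbb E|s|^2\le\mathbb E|e+s|^2-\mathbb E|s|^2=\operatorname{tr}\Sigma(r).$$
This gives "$\le$" in (10). Lemma 3.2 with $J\to\infty$ gives "$\ge$".

Now let
$$\mathcal L(y;\lambda,\Lambda,s)=U(y)-\langle\lambda,m(y)\rangle+\Lambda(\beta-w(y,s)).$$
The right side of (10) equals $\max_y\inf_{\lambda,\Lambda,s}\mathcal L$. Pointwise maximization gives $\max_y\mathcal L=\mathcal D(\lambda,\Lambda,s)$. In the variables $(\lambda,\Lambda,\Lambda s)$, the function $\mathcal L$ is convex, because the perspective of a concave function is concave.

The minimax theorem of Fan (1953) allows the exchange of maximum and infimum for a function that is concave and upper semicontinuous on a compact convex set in one argument, and convex in the other. This proves the proposition. ∎

**Proof of (3).** Let $Q=1/(1+\beta)$. Choose a mixture of sources with $\mathbb E\rho_k^2=Q$ and mean price $\check p(Q)$. Select everyone and set $h=\rho_kc/Q$. This rule is balanced and unbiased, and $\mathbb Ee^2=1/Q-1=\beta$. So $\mathrm{OPT}_P(\beta)\ge1-\check p(Q)$.

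Conversely, let $\kappa\in[0,1]$ be a slope of $\check p$ at $Q$. If $\kappa=0$, then $\check p(Q)=0$ and there is nothing to prove. Otherwise take $\lambda=0$, $s=\beta a$ and $\Lambda=\kappa Q^2$. Then $\varphi(c_k,k)=1-\kappa(1-\rho_k^2)-p_k$, and
$$\mathcal D=1-\kappa Q+\max_k(\kappa\rho_k^2-p_k)=1-\check p(Q).\qquad∎$$

**Proof of (4).** Let $\sigma^2=\operatorname{Var}(a\mid z)$. Let $q(z)$ be the probability of auditing, and $f(z)$ the probability of selecting without an audit. Then
$$w(y,s)\le\mathbb E\big[f\sigma^2+2f\operatorname{Cov}(a,s\mid z)-q\operatorname{Var}(s\mid z)\big]\le\mathbb E\big[\sigma^2(f+f^2/q)\big],$$
with the conventions $0/0=0$ and $0\cdot\infty=0$. The functions $s=\min\{f/q,N\}(a-\mathbb E[a\mid z])$ approach this bound as $N\to\infty$.

At context $z$, the Lagrangian of (10) is therefore
$$q\big(\mathbb E[(u-\lambda a)_+\mid z]-p\big)+f\,\mathbb E[u-\lambda a\mid z]-\Lambda\sigma^2(f+f^2/q).$$
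It is homogeneous of degree one in $(q,f)$, so it has a maximizer with $q=f=0$ or with $f=1-q$. In the second case it equals a constant minus
$$q\big(p-\mathbb E[(\lambda a-u)_+\mid z]\big)+\Lambda\sigma^2/q .$$
Minimizing this over $q\le1$ gives (4). ∎

## D Hard Fairness Thresholds — proof of Theorem 4.1

The variable $\log\max_{t\le1}|B_t|$ has a continuous law. By Brownian scaling, $G_\tau$ is continuous, and $G_{\tau'}\to G_\tau$ uniformly as $\tau'\to\tau$.

**Algorithm.** Run Algorithm 1 with $(G_\tau,\alpha)$ in place of $(G,\beta)$. Also allow inadmissible plans in step 2, at cost 1, and run them without stopping. The utility proof of Appendix B applies. The only change is that an unbalanced rule in the target lottery is approximated with no requirement on $m_P$, and the resulting plan has cost at most 1.

For compliance, fix an admissible plan and use the notation of Appendix B. By Skorokhod's embedding (Hall and Heyde, 1980, Appendix I), a centred variable bounded by $M$ is distributed as a Brownian motion at a stopping time. This time has mean equal to the variance, and second moment at most $CM^4$.

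Apply this to the increments of $D_t$ in turn, conditionally on the past and on $\omega_t$. On an enlarged space we get $D_t=B_{\sigma_t}$ for increasing times $\sigma_t$. On $E_T$ the conditional variances sum to at most $T\hat\Sigma+3v$, and $\sigma_T$ differs from this sum by $O(M^2\sqrt T)$ in $L^2$. So $\sigma_T\le T\hat\Sigma+4v$ with probability $1-o(1)$. Since $|H_t|\le2T^{1/4}$,
$$\Pr\big(\max_t|S_t|>\tau\sqrt T\big)\le G_\tau(\hat\Sigma+4\delta)+o(1),$$
uniformly over plans and environments. For an inadmissible plan, this probability is at most its cost, which is 1. Averaging over the lottery proves compliance.

**Upper bound.** Fix $J$, $N$ and $\eta>0$. Split the horizon into $N$ blocks with lengths $T_i\in\{\lfloor T/N\rfloor,\lceil T/N\rceil\}$. Given the history so far, the algorithm's behaviour on block $i$ is an algorithm of horizon $T_i$. Run against it a fresh copy of the environment of Lemma 3.3. This yields $\mu_i,V_i,\bar r_i$ and a variable $X_i$, equal to the imbalance of the block plus a noise that is $o(\sqrt T)$ in probability. Let $\bar r$ be the mixture of the $\bar r_i$ with weights $T_i/T$.

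The bound in (b) is uniform over algorithms. Hence, up to $o(1)$ in total variation, the history has its law under $P$, and the $X_i$ are conditionally independent with laws $\mathcal N(\mu_i,V_i)$. Under this ideal law, put
$$\Phi=\Pr\Big(\max_{j\le N}|X_1+\dots+X_j|>(\tau+\eta)\sqrt T\ \Big|\ \mathcal H_T\Big).$$
Compliance gives $\mathbb E_P\Phi\le\alpha+o(1)$.

By Anderson's inequality in $\mathbb R^N$, $\Phi$ is at least the probability that $|B|$ exceeds $\tau+\eta$ at one of the times $\sum_{i\le j}T_i\Sigma(\bar r_i)/T$. These times have mesh $O(1/N)$, and they end at $\Sigma(\bar r)$, which is bounded in terms of $J$. Fix $\eta'>0$. Taking $\eta$ small and then $N$ large, continuity of Brownian paths gives
$$\Phi\ge G_\tau(\Sigma(\bar r))-\eta'$$
for every history.

If $|m(\bar r)|\le T^{-1/4}$, replace $\bar r$ by its balanced version from Lemma A.2. This loses $o(1)$ in utility, and the new rule has cost at most $\Phi+\eta'$.

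If $|m(\bar r)|>T^{-1/4}$, keep $\bar r$, whose cost is 1. By (a) and (c), $\sum_iX_i$ then has conditional variance $O(T)$ and conditional mean of size at least $T^{3/4}-O_P(\sqrt T)$. So $\Phi=1-o_P(1)$ on this event.

The resulting random rule has expected cost at most $\alpha+\eta'+o(1)$. Let $\Lambda\ge0$ be a supergradient of the concave function $\mathrm{OPT}_P^\tau$ at $\alpha$. As in Appendix B,
$$\limsup_{T\to\infty}\mathrm{ALG}_T(P)/T\le\mathrm{OPT}^\tau_P(\alpha)+\Lambda\eta'+(1+\bar p)/J .$$
Let $\eta'\to0$ and then $J\to\infty$. ∎

## E Unknown Populations — proof of Theorem 4.2

We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). By Proposition 3.4, choose $(\lambda,\Lambda,s)$ with $\mathcal D(\lambda,\Lambda,s)\le\mathrm{OPT}_P(\beta)+\eta$. Centring $s$ does not increase $\mathcal D$, so assume $\mathbb E_Ps=0$.

Let $P_\theta=(1+\langle\theta,s\rangle)P$. Draw $\theta$ from the density $\psi_T(\theta)=T^{d/4}\psi(T^{1/4}\theta)$, where $\psi$ is a smooth compactly supported density with finite Fisher information. For large $T$, every such $P_\theta$ is a probability law. Its score is $s_\theta=s/(1+\langle\theta,s\rangle)$, which is centred under $P_\theta$. Put $L=\sum_ts_\theta(\omega_t)$.

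Under $P_\theta$, the types are conditionally independent given $\mathcal H_T$, with laws $P_\theta(\cdot\mid k_t,c_t)$. Therefore
$$\mathbb E_\theta\sum_t\operatorname{Var}_\theta(x_ta+s_\theta\mid O_t)\le\mathbb E_\theta|S_T+L|^2=\mathbb E_\theta|S_T|^2+2\operatorname{div}_\theta\mathbb E_\theta S_T+T\,\mathbb E_\theta|s_\theta|^2 .\tag{11}$$
Average over $\theta$. Integration by parts and Cauchy–Schwarz give
$$\big|\mathbb E\operatorname{div}_\theta\mathbb E_\theta S_T\big|=\big|\mathbb E\langle S_T,\nabla\log\psi_T(\theta)\rangle\big|\le\sqrt{\beta T}\cdot O(T^{1/4})=o(T).$$

Replacing $(P_\theta,s_\theta)$ by $(P,s)$ changes $U$, $m$ and $w$ by $O(|\theta|)=o(1)$, uniformly over policies. Let $\bar y$ be the policy of round $t$, averaged over $t$, over the history and over $\theta$. Then (11) gives $w(\bar y,s)\le\beta+o(1)$. The bound $|\mathbb ES_T|\le\sqrt{\beta T}$ gives $m_P(\bar y)=o(1)$. Hence
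$$\mathbb E\,\mathrm{ALG}_T(P_\theta)/T=U_P(\bar y)+o(1)\le\mathcal L(\bar y;\lambda,\Lambda,s)+o(1)\le\mathcal D(\lambda,\Lambda,s)+o(1).$$
Take $P_T=P_{\theta_T}$, where $\theta_T$ is a point in the support of $\psi_T$ at which the utility is at most its average. Since $|\theta_T|=O(T^{-1/4})$, we have $P_T\to P$ in total variation. ∎
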